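# A Short Proof of the Oracle Error Bounds for Bernoulli Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Chen, and Gu bounded the normalized mean square error of the oracle receiver from both sides, for a Bernoulli sensing matrix subject to measurement noise, input noise, and matrix perturbation. This article gives a short, self-contained proof of their theorem. The error is written exactly in terms of the projection of each column onto the span of the other columns. The lower bound then says that a sum of nonnegative terms is nonnegative, and the upper bound follows from one Chernoff estimate used twice. This replaces a quadrature inequality, a singular value theorem, a variance computation, and a monotonicity analysis. The constants become explicit, and the upper bound holds with higher probability than originally stated. A matrix-dependent form of the upper bound is proved separately.

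**Keywords:** Compressed Sensing, Oracle Receiver, Bernoulli Random Matrices, Negative Second Moment Identity

## 1 Introduction

Compressed sensing reconstructs a sparse vector $\mathbf x$ from a small number of linear measurements

$$\mathbf y=\mathbf A\mathbf x .$$

When the measurements are noisy, the usual benchmark is the oracle receiver, which is told the support of $\mathbf x$ and solves a least squares problem on it.

For Gaussian $\mathbf A$ and additive noise, Coluccia, Roumy, and Magli [2] computed the average error of this receiver from the Wishart distribution. Song, Chen, and Gu [9] treated Bernoulli matrices in the completely perturbed model

$$\mathbf y=(\mathbf A+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n .$$

Their main theorem [9, Proposition 1] gives lower and upper bounds on the error that hold with high probability. Its proof studies the spectrum of a Gram matrix and imports results of Kahn, Komlós, and Szemerédi [5], Bai and Golub [1], and Vershynin [12].

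This article proves the theorem without invoking those results or any lemma of [9]. The main observation is that the upper bound needs only two statistics: the maximum and the mean of the squared projections of the columns onto the span of the remaining ones. Both obey the same elementary tail bound. Beyond textbook facts, the only result quoted is the Erdős–Littlewood–Offord inequality, which is used to evaluate the probability that the columns are dependent.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. A subscript $\Omega$ selects the columns of a matrix, or the entries of a vector, indexed by $\Omega$.

## 2 Problem Modeling

The model is that of [9]. Let $2\le K<M<N$ and $\gamma=M/K$, and fix a support $\Omega$ of size $K$. The following objects are independent.

- The sensing matrix $\mathbf A\in\mathbb R^{M\times N}$ has i.i.d. entries uniform on $\{-\sigma_A,\sigma_A\}$.
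- The perturbation $\mathbf E$ and the measurement noise $\mathbf n$ have i.i.d. entries with laws $\mathcal N(0,\sigma_E^2)$ and $\mathcal N(0,\sigma_n^2)$.
- The signal $\mathbf x$ is supported on $\Omega$ and has power $p_x=\mathbb E\|\mathbf x\|^2\in(0,\infty)$.
- The input noise $\mathbf e$ is supported on $\Omega$, with $\mathbf e_\Omega\sim\mathcal N(0,\sigma_e^2\mathbf I)$ and power $p_e=K\sigma_e^2$.

Restricting $\mathbf e$ to $\Omega$ is the convention adopted at the end of [9, Section 2]. It should be regarded as a hypothesis, since noise outside $\Omega$ would also enter $\mathbf y$.

The oracle receiver returns $\hat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y$ and $\hat{\mathbf x}_{\Omega^c}=\mathbf 0$. Its normalized error is

$$\mathrm{mse}_0=\frac{\mathbb E\big[\|\hat{\mathbf x}-\mathbf x\|^2\,\big|\,\mathbf A\big]}{p_x},$$

and probability statements about $\mathrm{mse}_0$ refer to the choice of $\mathbf A$.

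## 3 Main Result

As in [9], put

$$\mathrm{ISNR}=\frac{p_x}{p_e},\qquad \mathrm{MSNR}=\frac{\sigma_A^2p_x}{\sigma_n^2},\qquad \eta=\frac{\sigma_A^2}{\sigma_E^2},$$

and let $\mathcal P_{\mathcal S}$ be the probability that the columns of $\mathbf A_\Omega$ are linearly dependent. Both bounds are values of the nondecreasing function

$$L(s)=\frac{s}{\gamma\eta}+\frac{s}{\gamma}\,\frac1{\mathrm{MSNR}}+\Big(1+\frac{s}{\gamma\eta}\Big)\frac1{\mathrm{ISNR}} .$$

For $C>0$ and $t\ge0$, define

$$\delta=\frac{C\sqrt K+t}{\sqrt M},\qquad \theta_0=(1-\delta)^2,\qquad \Phi(v)=\frac1{\theta_0}\Big(1-\frac{(1-\theta_0)^2}{1+v-\theta_0}\Big).$$

The factor $\mathscr F(M,K,\theta_0)$, defined explicitly in [9, Appendix 9.6], is

$$\mathscr F=\Phi(v_0),\qquad v_0=\frac{K-1}{M}+\frac1K=\frac{K-1+\gamma}{M}.$$

The statement of [9, Proposition 1] uses the same symbol for the quantity $\gamma\sigma_A^2\mathscr U_{\alpha_0}$, which depends on the matrix. In the present notation this quantity is

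$$\widehat{\mathscr F}=\Phi(\hat v),\qquad \hat v=\frac{\|\mathbf G-\mathbf I\|_F^2}{K},\qquad \mathbf G=\frac{\mathbf A_\Omega^T\mathbf A_\Omega}{M\sigma_A^2}.$$

The following proposition covers both meanings.

**Proposition 1.** *(Lower and Upper Bounds of MSE)*

*(a) With probability $1-\mathcal P_{\mathcal S}$, the columns of $\mathbf A_\Omega$ are independent and*

$$\mathrm{mse}_0\ge L(1).$$

*For each fixed $\gamma_0>1$, uniformly over $\gamma\ge\gamma_0$ as $M\to\infty$,*

$$\mathcal P_{\mathcal S}=\frac{[1+o(1)]K(K-1)}{2^M}.$$

*(b) Let $C\ge2$, $t\ge0$, and $\delta<1$. With probability at least $1-1/\gamma^2-\exp(-t^2/4)$, the columns are independent and*

$$\mathrm{mse}_0\le L(\mathscr F).$$

*(b′) Let $C\ge6$, $t\ge0$, and $\delta<1$. With probability at least $1-\exp(-t^2/60)$, the columns are independent and $\mathrm{mse}_0\le L(\widehat{\mathscr F})$.*

*Proof.* See Appendix 8.6. □

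**Remark 1.** The upper bound is asserted in [9] with probability $1-1/\gamma^2-2\exp(-ct^2)-\mathcal P_{\mathcal S}$ and unspecified constants $C,c$. Parts (b) and (b′) give a larger probability, with absolute constants. Their proofs do not depend on each other, so either reading of the original theorem needs only one of them.

**Remark 2.** The hypotheses do not narrow the original theorem. Its standing assumption is $\gamma^2\gg1$ [9, Sections 3 and 8], which is stronger than $\gamma\ge\gamma_0$. The condition $\delta<1$ is implicit there, because $\theta_0$ arises by squaring the lower bound $1-\delta$ on a singular value. It cannot simply be dropped: $\delta=2$ gives $\mathscr F=1$, and in the presence of measurement noise the upper bound would force orthogonal columns.

## 4 Background

### 4.1 Signed sums

**Lemma 1.** *(Erdős [3]) If $a_1,\dots,a_k$ are nonzero real numbers and $\xi_1,\dots,\xi_k$ are independent uniform signs, then*

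$$P\Big(\sum_j a_j\xi_j=0\Big)\le p_k:=2^{-k}\binom{k}{\lfloor k/2\rfloor}.$$

*In particular, for $k\ge3$ this probability is at most $\min\{3/8,\,k^{-1/2}\}$.*

This is Sperner's theorem: once all $a_j$ are made positive, the sign patterns with sum zero form an antichain.

### 4.2 Projection of a column onto the other columns

Let $\mathbf B=\mathbf A_\Omega/\sigma_A$, with columns $\mathbf b_1,\dots,\mathbf b_K\in\{\pm1\}^M$, so that $\mathbf G=\mathbf B^T\mathbf B/M$. Let $\mathbf P_i$ be the orthogonal projection onto the span of $\{\mathbf b_j:j\ne i\}$, and put

$$q_i=\|\mathbf P_i\mathbf b_i\|^2,\qquad \bar q=\frac1K\sum_{i=1}^Kq_i .$$

The next bound comes from the Gaussian linearization used by Hsu, Kakade, and Zhang [4].

**Lemma 2.** *Let $Q$ be any one of $q_1,\dots,q_K,\bar q$. For $0<s<1$ and $\tau>0$,*

$$P(Q>\tau)\le\exp\Big(\frac{s(K-1)}{2(1-s)}-\frac{s\tau}{2}\Big).$$

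*Proof.* See Appendix 8.1. □

## 5 Theoretical Analysis

When $\mathbf G$ is invertible, put $h=\operatorname{tr}(\mathbf G^{-1})/K$. The error depends on the sensing matrix only through this number.

**Proposition 2.** *The columns of $\mathbf A_\Omega$ are independent if and only if $q_i<M$ for every $i$. In that case*

$$\mathrm{mse}_0=L(h),\qquad h=1+\frac1K\sum_{i=1}^K\frac{q_i}{M-q_i}. \tag{1}$$

*Proof.* See Appendix 8.2. □

### 5.1 Lower Bound

Equation (1) shows that $h\ge1$. It remains to evaluate $\mathcal P_{\mathcal S}$.

**Proposition 3.** *Uniformly for $2\le K\le M-16M/\log_2M$, as $M\to\infty$,*

$$\mathcal P_{\mathcal S}=[1+o(1)]K(K-1)2^{-M}.$$

*Proof.* See Appendix 8.3. □

### 5.2 Upper Bound

In (1), a crude bound on $\max_i q_i$ controls the denominators, and a precise bound on $\bar q$ controls the numerators. Lemma 2 supplies both.

**Proposition 4.** *If $C\ge2$ and $\delta<1$, then $\mathbf G$ is invertible and $h\le\mathscr F$ with probability at least $1-1/\gamma^2-\exp(-t^2/4)$.*

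*Proof.* See Appendix 8.4. □

The matrix-dependent form is the only place where eigenvalues appear.

**Proposition 5.** *If $C\ge6$ and $\delta<1$, then $\mathbf G$ is invertible and $h\le\widehat{\mathscr F}$ with probability at least $1-\exp(-t^2/60)$.*

*Proof.* See Appendix 8.5. □

## 6 Related work

The closest work is [9], which contains the only earlier proof of these particular bounds that I know. It reaches $\mathscr F$ in four steps:

1. the Bai–Golub inequality [1] for the trace of an inverse;
2. a least singular value theorem [12];
3. a variance computation for $\|\mathbf G\|_F^2$;
4. an analysis of the derivative of the Bai–Golub bound.

Appendices 8.1 and 8.4, together with identity (1), replace all four steps and the proofs of the results they cite. Appendix 8.5 is closer in outline to [9], and gives direct proofs of what is needed from the first two.

**Remark 3.** The variance of $\|\mathbf G\|_F^2$ is $4K(K-1)(M-1)/M^3$, four times the value used in [9, Appendix 9.4]. The Chebyshev step there therefore gives $4/\gamma^2$ in place of $1/\gamma^2$. Proposition 4 recovers the stated term, and its proof gives the smaller term $\exp(-\sqrt\gamma-2)$.

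The individual tools used here are known. The formula for $h$ in (1) is the negative second moment identity; see Tao and Vu [11]. The same authors studied the distance from a sign vector to a subspace in [10], and Zhu and Lu [14] use the identity for tails of inverse traces in regression. Mourtada [6] bounds the expected inverse trace for non-degenerate designs through the least eigenvalue. Gaussian linearization is taken from [4], and the smoothing argument in Appendix 8.5 is Oliveira's [8], specialized to sign matrices. The contribution of this article is the derivation of the factor $\mathscr F$ from $\max_iq_i$ and $\bar q$ alone.

The count of minimal dependent sets in Appendix 8.3 follows the classical method of Komlós and of Odlyzko [7]. The asymptotic formula for $\mathcal P_{\mathcal S}$ also holds for nearly square matrices: see [5] for $M-K$ at least a constant, and Xie [13] for all $K\le M-1$. That range lies outside the regime $\gamma^2\gg1$, and those deeper results are neither used nor reproved here.

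## 7 Conclusion

For a Bernoulli sensing matrix whose support columns are independent, the oracle error equals $L(h)$, where $h-1$ is the average of $q_i/(M-q_i)$. Nonnegativity and one Chernoff estimate give

$$L(1)\le\mathrm{mse}_0\le L(\mathscr F)$$

with probability at least $1-1/\gamma^2-\exp(-t^2/4)$, for $C=2$ and $2\sqrt K+t<\sqrt M$. The constants have not been optimized.

## 8 Appendix

### 8.1 Proof of Lemma 2

*Proof.* Condition on all columns except $\mathbf b_i$. Then $\mathbf P_i$ is a fixed projection of rank $r\le K-1$. Let $\mathbf g$ be an independent standard Gaussian vector in $\mathbb R^M$. Since $\cosh u\le e^{u^2/2}$ and $1/(1-s)\le e^{s/(1-s)}$,

$$\mathbb E\,e^{sq_i/2}=\mathbb E\,e^{\sqrt s\,\langle\mathbf P_i\mathbf g,\mathbf b_i\rangle}\le\mathbb E\,e^{s\|\mathbf P_i\mathbf g\|^2/2}=(1-s)^{-r/2}\le\exp\Big(\frac{s(K-1)}{2(1-s)}\Big).$$

The final bound therefore holds unconditionally. By convexity, $e^{s\bar q/2}\le\frac1K\sum_ie^{sq_i/2}$, so it holds for $\bar q$ as well. Markov's inequality finishes the proof. □

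### 8.2 Proof of Proposition 2

*Proof.* The residual $\mathbf r_i=\mathbf b_i-\mathbf P_i\mathbf b_i$ has squared norm $M-q_i$. The columns are independent exactly when no residual vanishes.

In that case the vectors $\mathbf r_i/\|\mathbf r_i\|^2$ form the basis of the column space dual to $\mathbf b_1,\dots,\mathbf b_K$, so they are the rows of $\mathbf B^\dagger$. Hence

$$h=\frac MK\|\mathbf B^\dagger\|_F^2=\frac1K\sum_i\frac{M}{M-q_i}=1+\frac1K\sum_i\frac{q_i}{M-q_i}.$$

Next, $\hat{\mathbf x}_\Omega-\mathbf x_\Omega=\mathbf e_\Omega+\mathbf A_\Omega^\dagger\mathbf z$, where $\mathbf z=\mathbf E(\mathbf x+\mathbf e)+\mathbf n$. Given $\mathbf A,\mathbf x,\mathbf e$, the vector $\mathbf z$ is centered with covariance $(\sigma_E^2\|\mathbf x+\mathbf e\|^2+\sigma_n^2)\mathbf I$. Since $\|\mathbf A_\Omega^\dagger\|_F^2=h/(\gamma\sigma_A^2)$,

$$p_x\,\mathrm{mse}_0=p_e+\big[\sigma_E^2(p_x+p_e)+\sigma_n^2\big]\frac{h}{\gamma\sigma_A^2}=p_x\,L(h).\qquad\square$$

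### 8.3 Proof of Proposition 3

*Proof.* Two given columns agree up to sign with probability $2^{1-M}$, and these events are pairwise independent. The probability that some pair agrees up to sign therefore lies between $m-m^2/2$ and $m$, where $m=K(K-1)2^{-M}=o(1)$.

If the columns are dependent and no pair agrees up to sign, there is a minimal dependent set of $k\ge3$ columns. The kernel of this $M\times k$ submatrix is spanned by a vector with no zero entry, and some $k-1$ of its rows already have the same kernel.

Fix the positions of these columns and rows, and condition on the entries of those rows. They determine the vector up to scale. By Lemma 1, each of the other rows is orthogonal to it with probability at most $p_k$, independently. A minimal dependent set of size $k$ thus exists with probability at most

$$\binom Kk\binom M{k-1}p_k^{\,M-k+1}\le
\begin{cases}M^{2\sqrt M}(3/8)^{M-\sqrt M},&3\le k\le\sqrt M,\\[2pt] 4^MM^{-(M-K)/4}\le4^{-M},&\sqrt M<k\le K.\end{cases}$$

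The sum of these at most $M$ terms is $o(2^{-M})$. □

### 8.4 Proof of Proposition 4

*Proof.* Apply Lemma 2 to each $q_i$ with $s=1/2$. Since $M\delta^2\ge4K+t^2$ and $K\le e^{K/2}$,

$$P\big(\max_iq_i>M\delta^2\big)\le K\exp\Big(\frac{K-1}2-\frac{M\delta^2}4\Big)\le e^{-t^2/4}.$$

Apply it to $\bar q$ with $s=\delta$, recalling that $Mv_0=K-1+\gamma$. Since $2/\sqrt\gamma\le\delta<1$,

$$P\Big(\bar q>\frac{Mv_0}{1-\delta}\Big)\le\exp\Big(-\frac{\delta\gamma}{2(1-\delta)}\Big)\le\exp\Big(-\frac{\gamma}{\sqrt\gamma-2}\Big)\le e^{-\sqrt\gamma-2}\le\frac1{\gamma^2}.$$

The last step uses $4\ln u\le u+2$, which follows from the tangent to the logarithm at $u=4$.

Suppose that neither event occurs, and put $w=\bar q/M$. Every $q_i$ is at most $M\delta^2<M$, so $\mathbf G$ is invertible and (1) applies. We have

$$h-1\le\frac{w}{1-\delta^2},\qquad w\le\frac{v_0}{1-\delta},\qquad w\le\delta^2 .$$

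The definition of $\mathscr F$ rearranges to

$$\frac1{\mathscr F-1}=\frac{\theta_0}{v_0}+\frac{\theta_0}{1-\theta_0}.$$

Using $\theta_0=(1-\delta)^2$ and $1-\theta_0\ge\delta$, we conclude that

$$\frac{h-1}{\mathscr F-1}\le\frac1{1-\delta^2}\Big(\frac{\theta_0w}{v_0}+\frac{\theta_0w}{1-\theta_0}\Big)\le\frac{(1-\delta)+\delta(1-\delta)^2}{1-\delta^2}=\frac{1+\delta-\delta^2}{1+\delta}\le1.\qquad\square$$

### 8.5 Proof of Proposition 5

*Proof.* Let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $\mathbf G$. Their mean is $1$ and their mean square is $1+\hat v$. If $\lambda_1\ge\theta_0$, the Cauchy–Schwarz inequality gives

$$(1-\theta_0)^2\le\Big(\frac1K\sum_j\lambda_j(\lambda_j-\theta_0)\Big)\Big(\frac1K\sum_j\frac{\lambda_j-\theta_0}{\lambda_j}\Big)=(1+\hat v-\theta_0)(1-\theta_0h),$$

which is $h\le\Phi(\hat v)$. It remains to show that $\lambda_1\ge\theta_0$ with the stated probability.

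For $\mathbf u\in\mathbb R^K$, set

$$f(\mathbf u)=M\Big(\mathbf u^T(\mathbf I-\mathbf G)\mathbf u-\tfrac32\|\mathbf u\|^4\Big).$$

Each entry $Z$ of $\mathbf B\mathbf u$ has $\mathbb EZ^2=\|\mathbf u\|^2$ and $\mathbb EZ^4\le3\|\mathbf u\|^4$. Therefore

$$\mathbb E\,e^{-Z^2}\le\mathbb E\big(1-Z^2+\tfrac12Z^4\big)\le\exp\big(-\|\mathbf u\|^2+\tfrac32\|\mathbf u\|^4\big).$$

Multiplying over the $M$ independent entries gives $\mathbb E\,e^{f(\mathbf u)}\le1$.

Let $a=\delta/30$, and let $\mathbf g\sim\mathcal N(0,(a/K)\mathbf I_K)$ be independent of $\mathbf B$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t^2/60}$ the matrix $\mathbf B$ satisfies $\ln\mathbb E_{\mathbf g}e^{f(\mathbf g)}\le t^2/60$.

Fix such a $\mathbf B$ and an eigenvector $\mathbf u$ for $\lambda_1$ with $\|\mathbf u\|^2=a$. Translating the Gaussian density by $\mathbf u$ and applying Jensen's inequality,

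$$\frac{t^2}{60}\ge\ln\mathbb E_{\mathbf g}\exp\Big(f(\mathbf u+\mathbf g)-\frac Ka\langle\mathbf u,\mathbf g\rangle-\frac K2\Big)\ge\mathbb E_{\mathbf g}f(\mathbf u+\mathbf g)-\frac K2 .$$

Now $\operatorname{tr}(\mathbf I-\mathbf G)=0$ and $\mathbb E\|\mathbf u+\mathbf g\|^4=(4+6/K)a^2\le10a^2$. Since $C^2\ge30$, it follows that

$$Ma(1-\lambda_1-15a)\le\mathbb E_{\mathbf g}f(\mathbf u+\mathbf g)\le\frac{30K+t^2}{60}\le\frac{M\delta^2}{60}=15Ma^2 .$$

Hence $\lambda_1\ge1-30a=1-\delta\ge\theta_0>0$. □

### 8.6 Proof of Proposition 1

*Proof.* When the columns are independent, Proposition 2 gives $\mathrm{mse}_0=L(h)$ with $h\ge1$. If $\gamma\ge\gamma_0>1$, then $M-K\ge(1-1/\gamma_0)M\ge16M/\log_2M$ for all large $M$, so Proposition 3 completes part (a). Since $L$ is nondecreasing, Proposition 4 gives (b) and Proposition 5 gives (b′). □
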